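# When Policy Optimization Needs Feature Learning: The Exact Polynomial-Time Value in a Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of neural reward models first recover the feature on which the reward depends and then optimize a policy. We determine when the first step is necessary. In the Gaussian single-index model with generative exponent $k$, efficient feature recovery takes about $d^{(k\vee2)/2}$ samples. Polynomially below that sample size, and at every temperature $\beta\ge d^{-1+\delta}$, we show that the best KL-regularized value attainable in polynomial time converges to

$$
\sup_{s\in\mathbb R}\Big\{\mathbb E\,\sigma^*(s+G)-\frac{s^2}{2\rho}\Big\},\qquad G\sim\mathcal N(0,1).
$$

For odd $k$, the parameter $\rho$ is an explicit multiple of $\lim n/(\beta d^{(k+1)/2})$. For even $k$ it is zero, and the reference policy cannot be improved. For odd $k\ge3$ and $\beta\ll d^{-1/2}$, improvement can begin at a sharp threshold polynomially below feature recovery, and a linear reward model is then optimal. The upper bound on the value covers every polynomial-time procedure for training and sampling a policy. It is unconditional for $k\le2$. For $k\ge3$ it assumes only the conjectured hardness of detecting that the labels depend on the inputs.

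## 1 Introduction

KL-regularized alignment seeks a policy $\pi$ that maximizes $\mathbb E_\pi[r^*]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. The maximizer is the tilt

$$
\pi_\beta(dx)\propto e^{r^*(x)/\beta}\pi_{\rm ref}(dx).
$$

The reward $r^*$ must be learned from data, so the attainable value depends jointly on the sample size, the temperature and the available computation.

Higuchi et al. (2026) study this dependence in a Gaussian single-index model (SIM),

$$
x\sim\pi_{\rm ref}=\mathcal N(0,I_d),\qquad r^*(x)=\sigma^*(\langle\theta^*,x\rangle).
$$

They show that a two-layer network recovers $\theta^*$, and they bound the value gap of its tilted policy after recovery. They stress that a reward model should be judged by the policy it induces. This raises a question that the analysis of a single training procedure cannot answer. *What is the best policy value that any efficient procedure can reach, and does reaching it require the feature?*

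We answer this question with matching bounds, including constants. Our contributions are the following.

- **The Optimal Efficient Value.** Theorem 5.2 identifies the limiting value at all sample sizes polynomially separated from the recovery threshold and all temperatures $\beta\ge d^{-1+\delta}$. For $k\ge2$, any improvement needs essentially as many samples as feature recovery if $k$ is even or $\beta\ge d^{-1/2}$.

- **Policy Improvement Without Features.** For odd $k\ge3$ and lower temperatures, an intermediate phase starts at $n\asymp\beta d^{(k+1)/2}$. In this phase the data are conjecturally indistinguishable from data with irrelevant labels. Nevertheless, a reward model exactly uncorrelated with $r^*$ can improve the policy by a constant.

- **From Detection Hardness to Policy Lower Bounds.** We show that, below the threshold, one computable vector predicts every efficiently computable projection of $\theta^*$ to within $d^{-1/2+\epsilon}$ (Theorem 4.4). An algorithmic form of Talagrand's transport inequality then extends this from directions to arbitrary sampled policies (Lemma 5.1).

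## 2 Related Work

**Reward Modeling and KL Budgets.** The closest work is Higuchi et al. (2026). They treat upper-bounded polynomial links, for which $k\le2$, and prove guarantees for one pipeline. We treat bounded Lipschitz links, which realize every $k$, and we charge the policy for its divergence. Gao et al. (2023) measure true reward as a function of the KL budget. Aouad et al. (2026) derive a joint law in the budget and the data size for independent, unstructured rewards. Zhu et al. (2023) and Ji et al. (2026) give statistical rates for linear and tabular rewards. None of these last three models has a hidden feature.

**Single-Index Feature Learning.** Damian et al. (2024) introduced the generative exponent. They showed that order $d^{(k\vee2)/2}$ samples suffice for efficient recovery, and proved statistical query (SQ) and low-degree lower bounds of order $d^{k/2}$. Our algorithm uses their partial-trace statistic, which descends from tensor PCA (Hopkins et al., 2016; Anandkumar et al., 2017). We use it at sample sizes where it is too weak to start recovery. Their SQ bound excludes overlaps much larger than $d^{-1/2}$ at those sample sizes, so the SQ model does not see our intermediate phase.

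**Consequences of Detection Hardness.** Li (2025) and Ding et al. (2025) deduce hardness of recovery from low-degree conjectures about testing. Building on Hirahara and Shimizu (2024), Nagda and Raghavendra (2025) show that the planted clique hypothesis makes low-degree tests optimal. We borrow their idea of subtracting the low-degree part of an algorithm and damping the remainder. Our version handles correlations with the hidden parameter, and it needs a separate amplification lemma for independent samples. The resulting formula is the pseudo-calibration of Barak et al. (2019).

## 3 Problem Setup

Limits are taken as $d\to\infty$, and constants do not depend on $d,n,\beta$. We write $G$ for a standard normal scalar and $h_q=\mathrm{He}_q/\sqrt{q!}$. The symbol $\mathbb E_\theta$ averages over the uniform law on $\mathbb S^{d-1}$. The inner product of two independent uniform directions is denoted by $t$. It is symmetric and satisfies $\mathbb E|t|^j\lesssim d^{-j/2}$.

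The link $\sigma^*$ is bounded and Lipschitz. A sample is $z=(x,y)$, where $x\sim\pi_{\rm ref}$ and $y$ is drawn from a fixed, known channel given $u=\langle\theta^*,x\rangle$. We assume $\mathbb E[y\mid u]=\sigma^*(u)$ and $\mathbb Ey^2<\infty$. Let $P_\theta$ be the law of $z$ when $\theta^*=\theta$, and let $Q$ be the product of its two marginals. We also assume

$$
0<\chi:=\chi^2(P_\theta\|Q)<\infty .
$$

Since $1+\chi\le\int\sup_up(y\mid u)\,dy$, finiteness holds for finite label sets and for additive uniform or Gaussian noise.

Under $\mathbb P$, the direction $\theta^*$ is uniform and the data $\mathcal D=(z_1,\dots,z_n)$ are i.i.d. from $P_{\theta^*}$. Under $\mathbb Q$, they are i.i.d. from $Q$.

**Definition 3.1 (Generative exponent; Damian et al., 2024).** Let $c_q(y)=\mathbb E[h_q(u)\mid y]$ and $\lambda_q^2=\mathbb E\,c_q(y)^2$. The generative exponent is $k=\min\{q\ge1:\lambda_q\ne0\}$.

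Each $c_q$ has all moments finite, by Jensen's inequality. Expanding in $L^2(Q)$ gives

$$
\frac{dP_\theta}{dQ}=1+\ell_\theta,\qquad
\ell_\theta(z)=\sum_{q\ge k}c_q(y)h_q(\langle\theta,x\rangle),\qquad
\mathbb E_Q[\ell_\theta\ell_{\theta'}]=\kappa(\langle\theta,\theta'\rangle),
\tag{1}
$$

where $\kappa(t)=\sum_{q\ge k}\lambda_q^2t^q$. In particular, $|\kappa(t)|\le\chi|t|^k$.

A *learner* is a randomized algorithm that maps $\mathcal D$ to a point $X\in\mathbb R^d$. Its policy $\widehat\pi$ is the law of $X$ given $\mathcal D$, and its value is

$$
\mathcal J_\beta=\mathbb E_{\mathbb P}\big[r^*(X)-\beta\,\mathrm{KL}(\widehat\pi\|\pi_{\rm ref})\big].
$$

This covers randomized training followed by sampling, because averaging over the training seed cannot increase the divergence. With $\theta^*$ known, the optimal value is $\mathcal J^*_\beta=\beta\log\mathbb E\,e^{\sigma^*(G)/\beta}$.

*Efficient* means randomized polynomial time, possibly nonuniform in $d$. Algorithms may use real arithmetic, sample from $Q$, and evaluate $\sigma^*$ and finitely many of the $c_q$.

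**Assumption 3.2 (Detection hardness).** For every $\eta>0$, each efficient test that uses at most $d^{k/2-\eta}$ samples has acceptance probabilities under $\mathbb P$ and $\mathbb Q$ that differ by $o(1)$.

For $k\ge3$ this is a conjecture about the given channel, supported by the lower bounds of Damian et al. (2024). We do not assume the general low-degree conjecture, which has counterexamples (Mao, 2026).

For $k=2$ the assumption is true even for inefficient tests. Indeed, with $n=o(d)$ samples,

$$
1+\chi^2(\mathbb P\|\mathbb Q)=\mathbb E(1+\kappa(t))^n\le\mathbb E\,e^{n\chi t^2}\le(1-2n\chi/d)^{-1/2}\to1 .
$$

Hence, when $k=2$, our lower-bound arguments apply with "efficient" read as "arbitrary".

## 4 Directional Information Before Feature Recovery

Define

$$
\widehat m=\sum_{i=1}^n\phi(z_i),\qquad
\phi(x,y)=c_k(y)\,\mathbb E_\theta[\theta\,h_k(\langle\theta,x\rangle)].
$$

The last expectation is $x$ times an explicit polynomial in $\|x\|^2$, so $\widehat m$ is computable in time $O(nd)$. Its strength is governed by

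$$
\mu_d:=\lambda_k^2\,\mathbb E\,t^{k+1}=
\begin{cases}
\dfrac{k!!\,\lambda_k^2}{d(d+2)\cdots(d+k-1)},&k\text{ odd},\\[2mm]
0,&k\text{ even}.
\end{cases}
$$

**Lemma 4.1 (A weakly aligned direction).** *Let $k$ be odd and $n\mu_d\to0$.*

1. *Under $\mathbb P$, the variable $\langle\theta^*,\widehat m\rangle$ has mean $n\mu_d$ and variance $O(n\mu_d/d)$, and $\mathbb E\|\widehat m\|^2=(1+o(1))n\mu_d$.*
2. *Under $\mathbb Q$, the variable $\|\widehat m\|^2/(n\mu_d)$ has mean $1$ and variance $O(1/n+1/d)$.*

The proof is in Appendix A. We next show that efficient algorithms can extract essentially nothing more. For the rest of this section, let $k\ge2$ and $n\le d^{k/2-\delta}$ for a fixed $\delta>0$.

For constants $D$ and $q_0$, let $\widetilde\ell_\theta$ and $\widetilde\kappa$ be the series for $\ell_\theta$ and $\kappa$ truncated at $q\le q_0$. Define the truncated likelihood and its moments by

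$$
W_\theta=\sum_{I\subseteq[n],\,|I|\le D}\ \prod_{i\in I}\widetilde\ell_\theta(z_i),
$$

$$
Z=\mathbb E_\theta W_\theta,\qquad m=\mathbb E_\theta[\theta W_\theta],\qquad\Sigma=\mathbb E_\theta[\theta\theta^\top W_\theta].
$$

These moments are spherical integrals of polynomials of constant degree, so they are efficiently computable.

**Theorem 4.2 (Efficient algorithms see only the truncated likelihood).** *Suppose Assumption 3.2 holds, and fix $C>0$. Take $D$ sufficiently large and then $q_0$ sufficiently large, depending only on $k,\delta,C$. For every efficient algorithm $F$ with values in $[-1,1]$ and every $\varphi:\mathbb S^{d-1}\to[-1,1]$,*

$$
\mathbb E_{\mathbb P}[F(\mathcal D)\varphi(\theta^*)]
=\mathbb E_{\mathbb Q}\big[F(\mathcal D)\,\mathbb E_\theta[\varphi(\theta)W_\theta]\big]+O(d^{-C}).
$$

The proof is in Appendix B. Thus the signed density $W_\theta/Z$ plays the role of a posterior for efficient algorithms. Its covariance is nearly as small as that of the prior.

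**Lemma 4.3 (Covariance of the truncated posterior).** *If $D\ge2/\delta$, then for every $\epsilon>0$,*

$$
\mathbb E_{\mathbb Q}\|Z\Sigma-mm^\top\|_{\rm op}\lesssim d^{-1+\epsilon}.
$$

Together these give the main result of the section. It is proved, along with Lemma 4.3, in Appendix C.

**Theorem 4.4 (One vector predicts every efficient projection).** *Suppose Assumption 3.2 holds. There is an efficiently computable vector $\widetilde m(\mathcal D)$ with $\|\widetilde m\|\le1$ that has the following property. For every $\epsilon>0$ and every efficient algorithm that outputs a matrix $S\succeq0$ with $\operatorname{tr}S\le1$, with $\mathbb P$-probability $1-o(1)$,*

$$
(\theta^*-\widetilde m)^\top S\,(\theta^*-\widetilde m)\le d^{-1+\epsilon},
\qquad
\|\widetilde m\|^2\le(1+\epsilon)n\mu_d+d^{-1+\epsilon}.
$$

Taking $S=vv^\top$ shows that every efficiently computed unit vector $v$ has overlap at most $(1+\epsilon)\sqrt{n\mu_d}+d^{-1/2+\epsilon}$ with $\theta^*$. The direction of $\widehat m$ attains the leading term when $nd\mu_d\to\infty$.

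## 5 Tilted-Policy Value Before and After Feature Recovery

### 5.1 From a KL budget to a computable matrix

Theorem 4.4 concerns computable matrices, whereas a learner supplies only samples, and its KL divergence need not be computable. The next lemma bridges the two.

**Lemma 5.1 (Computable transport certificate).** *Fix $T\in\mathbb N$ and $\epsilon>0$. There are $N=d^{O(1)}$ and an efficient algorithm that maps $K\in[1,d]$ and pairs $(x_i,a_i)_{i\le N}$ in $\mathbb R^d\times[T]$ to a matrix $S\succeq0$ with $\operatorname{tr}S\le K$, such that the following holds.*

*Suppose the $x_i$ are i.i.d. from $\pi$ and $a_i=a(x_i)$ for a measurable map $a$. With probability at least $1-4(\mathrm{KL}(\pi\|\pi_{\rm ref})+\log T)/K-O(1/d)$, simultaneously for all unit vectors $w$ and all $1$-Lipschitz $f_1,\dots,f_T:\mathbb R\to[-1,1]$,*

$$
\frac1N\sum_{i=1}^N\Big(f_{a_i}(\langle w,x_i\rangle)-\mathbb E_Gf_{a_i}(G)\Big)\le\sqrt{w^\top Sw}+\epsilon .
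$$

The proof, in Appendix D, relaxes the transport problem to a semidefinite program. The relaxation is exact after projection onto any one direction.

### 5.2 The optimal efficient value

Let $\bar\sigma(s)=\mathbb E\,\sigma^*(s+G)$, and define

$$
V(\rho)=\sup_{s\in\mathbb R}\Big\{\bar\sigma(s)-\frac{s^2}{2\rho}\Big\},\qquad
V(0)=\bar\sigma(0),\qquad V(\infty)=\sup\bar\sigma .
$$

The function $V$ is nondecreasing and continuous on $[0,\infty]$. The value of the reference policy is $V(0)$.

**Theorem 5.2 (Exact polynomial-time value).** *Fix $\delta>0$, and let $\beta=\beta_d\ge d^{-1+\delta}$. In (a) and (b), suppose that $n\le d^{(k\vee2)/2-\delta}$ and $n\mu_d/\beta\to\rho\in[0,\infty]$.*

*(a) There is a linear reward model, computable in time $O(nd)$, whose tilted policy satisfies $\liminf\mathcal J_\beta\ge V(\rho)$.*

*(b) If $k\ge3$ and Assumption 3.2 holds, every efficient learner satisfies $\limsup\mathcal J_\beta\le V(\rho)$. If $k\le2$, this holds unconditionally for every learner.*

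*(c) If instead $n\ge d^{(k\vee2)/2+\delta}$, an efficient learner attains $\mathcal J_\beta=\mathcal J^*_\beta-o(1)$.*

The proof is in Appendices E and F. Part (c) follows quickly from known recovery results and is included to complete the picture.

The reward model in (a) is

$$
\widehat r(x)=\frac{\beta s}{n\mu_d}\langle\widehat m,x\rangle .
\tag{2}
$$

Its policy moves far along a direction that is almost orthogonal to $\theta^*$. This shifts $\langle\theta^*,x\rangle$ by $s$, at a KL cost of about $s^2/(2n\mu_d)$. Part (b) says that no efficient procedure does better. For $k\ge2$ we have $\mathbb E[G\sigma^*(G)]=0$, so (2) is exactly uncorrelated with $r^*$ under $\pi_{\rm ref}$.

**Corollary 5.3 (When features are needed).** *Suppose Assumption 3.2 holds, $k\ge2$, and $\beta\ge d^{-1+\delta}$.*

1. *If $k$ is even or $\beta\ge d^{-1/2}$, no efficient learner with $n\le d^{k/2-\delta}$ improves on the reference value by a constant.*

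2. *Let $k$ be odd, $\beta\le d^{-1/2-\delta}$, and $\sup\bar\sigma>\bar\sigma(0)$. Define*
$$
\rho_c=\inf_{s:\,\bar\sigma(s)>\bar\sigma(0)}\frac{s^2}{2(\bar\sigma(s)-\bar\sigma(0))},
\qquad
n_c=\frac{\rho_c}{k!!\,\lambda_k^2}\,\beta\,d^{(k+1)/2}.
$$
*For every fixed $\epsilon\in(0,1)$, efficient improvement by a constant is possible with $(1+\epsilon)n_c$ samples and impossible with $(1-\epsilon)n_c$ samples.*

Indeed, $\rho=0$ in the first case. In the second, $\bar\sigma'(0)=0$ and $\bar\sigma''$ is bounded, so $0<\rho_c<\infty$. Moreover, $V(\rho)>V(0)$ exactly when $\rho>\rho_c$. The threshold has an exact constant even though Assumption 3.2 allows polynomial slack.

**An example.** Take Bernoulli labels with mean

$$
\sigma^*(u)=\tfrac12+\tfrac18\big(\sin u-\tfrac12e^{3/2}\sin2u\big).
$$

Then $\bar\sigma(s)=\frac12+\frac18e^{-1/2}(\sin s-\frac12\sin2s)$. Its first nonconstant Taylor term is cubic, so $k=3$. At $\beta=d^{-3/4}$, Theorem 5.2 gives three phases.

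| Sample size | Optimal efficient value | Attained by |
|---|---|---|
| $n\ll d^{5/4}$ | $0.5$ | the reference policy |
| $d^{5/4}\ll n\le d^{3/2-\delta}$ | $\max\bar\sigma\approx0.598$ | the linear reward model (2) |
| $n\ge d^{3/2+\delta}$ | $\max\sigma^*\approx0.872$ | feature recovery |

**The role of the temperature.** In the bounds of Higuchi et al. (2026), scarce data favor a higher deployment temperature. Before feature recovery the dependence is reversed: improvement requires $\beta\lesssim n\mu_d$.

The exponent $-1$ in our condition on $\beta$ cannot be lowered. If $\sigma^*$ is nonconstant, some label set $A$ has $\mathbb E[\sigma^*(u)\mid y\in A]>\bar\sigma(0)$. Replaying a training input whose label lies in $A$, with a little Gaussian noise, costs KL divergence $O(d)$. For $\beta=o(1/d)$, this improves the value from $O(1)$ samples, whatever $k$ is.

## 6 Conclusion and Discussion

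For $k\ge2$, whether policy improvement has to wait for feature learning depends on the parity of the generative exponent and on how $\beta$ compares with $d^{-1/2}$. Below the recovery threshold, the best efficient policy is a mean shift of the reference policy. The benefit of feature learning is therefore exactly the difference between $\mathcal J_\beta^*$ and $V(\rho)$.

For $k\ge3$, part (b) of Theorem 5.2 is a reduction: an efficient learner that beats $V(\rho)$ yields an efficient test polynomially below the conjectured detection threshold. Our results assume a known channel and a bounded link. They leave open the window $n=d^{(k\vee2)/2+o(1)}$ and temperatures $\beta\le d^{-1+o(1)}$. Multi-index rewards are a natural next case.

## Appendix A. The weakly aligned direction

*Proof of Lemma 4.1.* Under $Q$, the vector $\phi$ is centered and $\mathbb E\|\phi\|^2=\lambda_k^2\,\mathbb E[t\cdot t^k]=\mu_d$. Rotation invariance gives $\mathbb E\phi\phi^\top=\mu_dI/d$.

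For a unit vector $v$, the variable $\langle v,\phi\rangle$ is $c_k(y)$ times an independent Gaussian polynomial of degree $k$. Gaussian hypercontractivity gives $\mathbb E_Q\langle v,\phi\rangle^4\lesssim\mu_d^2/d^2$, and hence $\mathbb E_Q\|\phi\|^4\lesssim\mu_d^2$. Part 2 now follows from

$$
\operatorname{Var}_{\mathbb Q}\|\widehat m\|^2=n\operatorname{Var}_Q\|\phi\|^2+2n(n-1)\mu_d^2/d .
$$

For part 1, (1) gives

$$
\mathbb E_{P_\theta}\phi=\lambda_k^2\,\mathbb E_{\theta'}[\theta'\langle\theta,\theta'\rangle^k]=\mu_d\theta .
$$

By Cauchy–Schwarz, $\mathbb E_{P_\theta}\langle\theta,\phi\rangle^2\le\big((1+\chi)\mathbb E_Q\langle\theta,\phi\rangle^4\big)^{1/2}\lesssim\mu_d/d$. This proves the claims about $\langle\theta^*,\widehat m\rangle$.

The number $\mathbb E_{P_\theta}\|\phi\|^2$ does not depend on $\theta$, so it equals $\mu_d+\mathbb E_Q[\|\phi\|^2\,\mathbb E_\theta\ell_\theta]$. This is $(1+o(1))\mu_d$, because $\mathbb E_Q(\mathbb E_\theta\ell_\theta)^2=\mathbb E\kappa(t)\to0$. Therefore

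$$
\mathbb E_{\mathbb P}\|\widehat m\|^2=(1+o(1))n\mu_d+n(n-1)\mu_d^2=(1+o(1))n\mu_d. \qquad\square
$$

## Appendix B. From detection hardness to the truncated likelihood

Assumption 3.2 controls probabilities only up to $o(1)$. We first strengthen it to polynomial precision.

**Lemma B.1 (Amplification).** *Suppose Assumption 3.2 holds. For all $\eta,C>0$ there is $C'=C'(k,\eta,C)$ with the following property. If an efficient test on $N\le d^{k/2-\eta}$ samples accepts with $\mathbb Q$-probability at most $d^{-C'}$ for all large $d$, then it accepts with $\mathbb P$-probability at most $d^{-C}$ for all large $d$.*

*Proof.* Set $L=\lceil d^{\eta/2}\rceil$, $R=L^{1/8}$ and $a=2+64k/\eta$. Then $R^{a-2}\ge d^{4k}$. Fix $\theta$, put $P=P_\theta$, and write $Pg$ for $\int g\,dP$. Let $\widehat P$ be the empirical measure of $L$ samples from $P$, and let $\nu=\widehat P+Q/N$.

**Step 1: a one-coordinate inequality.** We claim that for large $d$ and every bounded $g\ge0$,

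$$
\mathbb E\log\nu g\ \ge\ a\log Pg^{1/a}-1/N .
\tag{3}
$$

Put $v=g^{1/a}$. By homogeneity we may assume $Pv=1$. Cauchy–Schwarz and Jensen's inequality give

$$
\nu g\ \ge\ \frac{Qv^a}{N}\ \ge\ \frac{(Pv^{a/2})^2}{N(1+\chi)}\ \ge\ \frac1{N(1+\chi)} .
\tag{4}
$$

Suppose first that $P[v\mathbf 1_{v>R}]\ge d^{-k}$. Then $(Pv^{a/2})^2\ge R^{a-2}d^{-2k}\ge d^{2k}$. By (4), $\nu g\ge1$, and (3) holds.

Otherwise, let $\bar v$ be $v\mathbf 1_{v\le R}$ rescaled to have $P$-mean one. Then $\bar v\le2R$ and $v\ge(1-d^{-k})\bar v$. Let $b=\operatorname{Var}_P\bar v$ and $Y=\widehat P\bar v^2$. We have $\mathbb EY=1+b$ and

$$
\operatorname{Var}Y\le P(\bar v^2-1)^2/L\le9R^2b/L .
$$

Put $Y'=\max\{Y,(1+b)/2\}$. Then $\mathbb EY'\ge1+b$ and $\mathbb E(Y'-1-b)^2\le\operatorname{Var}Y$. A second-order expansion of the logarithm at $1+b$ gives, for large $d$,

$$
\mathbb E\log Y'\ge\log(1+b)-\frac{18R^2b}{L(1+b)^2}\ge0 .
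$$

The last step uses $\log(1+b)\ge b/(1+b)$.

On the event $Y=Y'$, Jensen's inequality gives $\nu g\ge(1-d^{-k})^a(Y')^{a/2}$. By Hoeffding's inequality, the complementary event has probability at most $e^{-\sqrt L/32}$. On that event we use (4) and $Y'\le4R^2$. Altogether,

$$
\mathbb E\log\nu g\ge-2ad^{-k}-O(\log d)\,e^{-\sqrt L/32}\ge-1/N .
$$

**Step 2: tensorization.** We argue as for reverse hypercontractivity (Mossel et al., 2013). Let $\nu_1,\dots,\nu_N$ be independent copies of $\nu$, and let $f\ge0$ be a bounded function of $N$ samples. Condition on $\nu_2,\dots,\nu_N$ and apply (3) to $g=\int f\,d\nu_2\cdots d\nu_N$. Since $1/a\le1$, the reverse Minkowski inequality gives

$$
(Pg^{1/a})^a\ge\int\Big(\int f^{1/a}\,dP(z_1)\Big)^a\,d\nu_2\cdots d\nu_N .
$$

Induction on the coordinates yields

$$
\mathbb E\log\int f\,d\nu_1\cdots d\nu_N\ \ge\ a\log P^{\otimes N}f^{1/a}-1 .
\tag{5}
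$$

**Step 3: the amplified test.** Let $f\in[0,1]$ be the acceptance probability of the given test after a common Haar rotation of its inputs. Then $p=P_\theta^{\otimes N}f$ equals the test's acceptance probability under $\mathbb P$, for every $\theta$.

Arrange $NL\le d^{k/2-\eta/3}$ samples in $N$ rows. In one *trial*, each row independently supplies a fresh $Q$-sample with probability $1/(N+1)$, and a uniformly chosen entry otherwise. The rotated test is run on these $N$ samples.

Given the array, a trial accepts with probability $U=(1+1/N)^{-N}\int f\,d\nu_1\cdots d\nu_N\le1$. By (5) and $f^{1/a}\ge f$, we have $\mathbb E_{\mathbb P}\log U\ge a\log p-2$. Markov's inequality for $-\log U$ shows that $U\ge e^{-4}p^{2a}$ with probability at least $1/2$.

Run $\lceil d^{2aC+1}\rceil$ trials on the same array, and accept if any trial accepts. Take $C'=2aC+2$. Under $\mathbb Q$ the new test accepts with probability $O(1/d)$, by a union bound. If $p>d^{-C}$ for infinitely many $d$, then along those $d$ it accepts under $\mathbb P$ with probability at least $1/2-o(1)$. This contradicts Assumption 3.2. $\square$

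For a function $f$ of the data, write its orthogonal (Efron–Stein) decomposition under $\mathbb Q$ as $f=\sum_{I\subseteq[n]}f_I$, where

$$
f_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E_{\mathbb Q}[f\mid z_{I'}].
\tag{6}
$$

Let $f^{\le D}=\sum_{|I|\le D}f_I$. We use the following theorem of Bourgain (1980); see also O'Donnell (2014, Chapter 10). On any product probability space, $\|f^{\le D}\|_4\le C_D\|f\|_4$, where $C_D$ depends only on $D$.

*Proof of Theorem 4.2.* Let $f=\mathbb E[F\mid\mathcal D]$ and $h=f-f^{\le D}$. The likelihood ratio $\mathcal L_\theta=\prod_i(1+\ell_\theta(z_i))$ has components $\prod_{i\in I}\ell_\theta(z_i)$. By orthogonality,

$$
\mathbb E_{\mathbb P}[F\varphi(\theta^*)]-\mathbb E_{\mathbb Q}\big[F\,\mathbb E_\theta[\varphi(\theta)\mathcal L_\theta^{\le D}]\big]=\mathbb E_{\mathbb P}[h\,\varphi(\theta^*)].
\tag{7}
$$

We first bound the second moment of $h$ under $\mathbb P$. The function $(f^{\le D})^2$ is a sum of functions of at most $2D$ samples. Therefore

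$$
\mathbb E_{\mathbb P}(f^{\le D})^2
=\mathbb E_{\mathbb Q}\big[(f^{\le D})^2\,\mathbb E_\theta\mathcal L_\theta^{\le2D}\big]
\le C_D^2\Big(\sum_{j\le2D}\binom nj\mathbb E\kappa(t)^j\Big)^{1/2}=O(1).
$$

Hence $\mathbb E_{\mathbb P}h^2=O(1)$.

Now take an $n\times L$ array of samples, with $L=\lceil d^{\delta/2}\rceil$. Let $H$ be the average of $h$ over all choices of one entry from each row. Then

$$
\mathbb E_{\mathbb P}[H\varphi(\theta^*)]=\mathbb E_{\mathbb P}[h\,\varphi(\theta^*)],\qquad
\mathbb E_{\mathbb P}H^2=O(1),
$$

while orthogonality gives

$$
\mathbb E_{\mathbb Q}H^2=\sum_{|I|>D}L^{-|I|}\|f_I\|_2^2\le L^{-D}.
$$

The quantity $H$ has an efficient unbiased estimator of size $O(n^D)$. To form it, choose one entry from each row at random, and replace $f$ and each conditional expectation in (6) by a run of $F$, using fresh $Q$-samples outside $I'$. Averaging polynomially many copies gives $\widehat H$ with $|\widehat H-H|\le d^{-C}$, except with probability $e^{-d}$.

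The test $|\widehat H|>2d^{-C}$ uses at most $d^{k/2-\delta/3}$ samples. Under $\mathbb Q$ it accepts with probability at most $d^{2C}L^{-D}+e^{-d}$. For $D$ large in terms of $k,\delta,C$, Lemma B.1 therefore gives

$$
\mathbb P(|H|>3d^{-C})\le d^{-2C}+e^{-d}.
$$

By Cauchy–Schwarz, $\mathbb E_{\mathbb P}|H|=O(d^{-C})$. Thus (7) is $O(d^{-C})$.

Finally, by (1),

$$
\mathbb E_{\mathbb Q}\big(\mathbb E_\theta[\varphi(\theta)(\mathcal L^{\le D}_\theta-W_\theta)]\big)^2
\le\sum_{j\le D}\binom nj\mathbb E\big|\kappa(t)^j-\widetilde\kappa(t)^j\big|
\lesssim n^Dd^{-q_0/2}.
$$

This is $O(d^{-2C})$ for large $q_0$. $\square$

## Appendix C. Moments of the truncated posterior

Write $\alpha=nd^{-k/2}\le d^{-\delta}$. Let $\|\cdot\|_{S_p}$ be the Schatten norm. We use the noncommutative Rosenthal inequality (Junge and Xu, 2008): for $p\ge2$ and independent centered random matrices $X_i$,

$$
\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|_{S_p}^p\Big)^{1/p}
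\le C_p\Big[\big\|(\sum_i\mathbb EX_iX_i^\top)^{1/2}\big\|_{S_p}
+\big\|(\sum_i\mathbb EX_i^\top X_i)^{1/2}\big\|_{S_p}
+\big(\sum_i\mathbb E\|X_i\|_{S_p}^p\big)^{1/p}\Big].
\tag{8}
$$

Iterating an inequality of this kind is a standard method (Haagerup and Pisier, 1993; Bandeira et al., 2025). So is bounding an eigenvalue through its multiplicity (Sarnak and Xue, 1991). The observation needed here is that writing the covariance with two replicas removes the trivial representation of the rotation group.

*Proof of Lemma 4.3.* Let $\omega=(\theta,\theta')$ be uniform on $\Omega=(\mathbb S^{d-1})^2$, and put $\xi_\omega=\theta-\theta'$. Then

$$
Z\Sigma-mm^\top=\tfrac12\,\mathbb E_\omega\big[\xi_\omega\xi_\omega^\top W_\theta W_{\theta'}\big].
\tag{9}
$$

Two points $\omega,\omega'$ consist of four directions $\theta_1,\dots,\theta_4$. Let $\tau=\max_{i\ne j}|\langle\theta_i,\theta_j\rangle|$, so that $\mathbb E\tau^j\lesssim d^{-j/2}$. For every nonempty $A\subseteq[4]$,

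$$
\Big|\mathbb E_Q\prod_{i\in A}\widetilde\ell_{\theta_i}\Big|\lesssim\tau^k .
\tag{10}
$$

For $|A|=1$ the expectation is zero. For $|A|\ge2$, Wick's formula writes it as a finite sum over loopless multigraphs on $A$ with all degrees at least $k$. Each such graph has at least $k$ edges, and each edge contributes one inner product.

**Step 1: reduction to centered products.** Expand $W_\theta W_{\theta'}$ as a sum over pairs of index sets $(I,I')$. Let $\mathcal E_\omega$ be the part with $|I\cup I'|>D$.

The product $\mathcal E_\omega\mathcal E_{\omega'}$ is a sum over quadruples of sets whose union has some size $j\in(D,4D]$. There are $O(n^j)$ such quadruples. By (10), each has $\mathbb Q$-expectation $O(\tau^{kj})$. Therefore

$$
\mathbb E_{\mathbb Q}\big\|\mathbb E_\omega[\xi_\omega\xi_\omega^\top\mathcal E_\omega]\big\|_F^2\lesssim\alpha^{D+1}\le d^{-2}.
$$

For the other pairs, put $\widetilde\kappa_\omega=\widetilde\kappa(\langle\theta,\theta'\rangle)$ and

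$$
\psi_\omega=\widetilde\ell_\theta+\widetilde\ell_{\theta'}+\widetilde\ell_\theta\widetilde\ell_{\theta'}-\widetilde\kappa_\omega .
$$

This function is centered under $Q$ and symmetric in $\theta,\theta'$. Each of its moments is bounded uniformly in $\omega$ and $d$. The pairs with $|I\cup I'|\le D$ sum to

$$
\sum_{|I|\le D}\prod_{i\in I}\big(\psi_\omega(z_i)+\widetilde\kappa_\omega\big)
=\sum_{j\le D\wedge n}w_j(\omega)\sum_{|I|=j}\prod_{i\in I}\psi_\omega(z_i),
\qquad
w_j=\sum_{l\le D-j}\binom{n-j}{l}\widetilde\kappa_\omega^{\,l}.
$$

Since $\alpha\le1$, every moment of $w_j$ is bounded.

Fix $j$. If $j\ge1$, assign the samples independently and uniformly to groups $I_1,\dots,I_j$, and put $Y_l(\omega)=\sum_{i\in I_l}\psi_\omega(z_i)$. The sum over $|I|=j$ equals $j^j/j!$ times the average of $Y_1\cdots Y_j$ over assignments. It therefore suffices to bound, for every fixed assignment,

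$$
M=\mathbb E_\omega\big[w_j\,Y_1\cdots Y_j\,\xi_\omega\xi_\omega^\top\big].
$$

For $j=0$ the product is empty.

**Step 2: an eigenvalue bound.** The functions $\psi_\omega$ span a finite-dimensional subspace of $L^2(Q)$. For $a\ge0$, define the vector $A_a(\omega)=\xi_\omega\otimes\psi_\omega^{\otimes a}$, whose norm is $O(1)$. Let $\Lambda_a$ be the top eigenvalue of $\mathbb E_\omega A_aA_a^\top$. We claim that

$$
\Lambda_a\lesssim d^{-1-ka/2}.
\tag{11}
$$

Assume $\Lambda_a>0$. It is also the top eigenvalue of the operator on $L^2(\Omega)$ with kernel

$$
\mathcal K(\omega,\omega')=\langle\xi_\omega,\xi_{\omega'}\rangle\,\langle\psi_\omega,\psi_{\omega'}\rangle^a .
$$

By (10), $|\mathcal K|\lesssim\tau^{1+ka}$. So the squared eigenvalues sum to $O(d^{-1-ka})$.

The operator commutes with the diagonal action of $SO(d)$ on $\Omega$. Every function in its range changes sign when $\theta$ and $\theta'$ are exchanged. A rotation-invariant function is unchanged by this exchange, because some rotation swaps the two vectors. The top eigenspace is therefore a nontrivial representation of $SO(d)$, and for $d\ge5$ its dimension is at least $d$. Thus $d\Lambda_a^2\lesssim d^{-1-ka}$, which is (11).

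**Step 3: a deterministic Schatten bound.** For every scalar function $w$ on $\Omega$,

$$
\big\|\mathbb E_\omega[wA_aA_b^\top]\big\|_{S_p}^p\lesssim(\Lambda_a\Lambda_b)^{(p-1)/2}\,\mathbb E_\omega|w|^p .
\tag{12}
$$

To see this, let $s_i$ be the singular values, with singular vectors $e_i,e_i'$. Put $\gamma_i=|\langle A_a,e_i\rangle\langle A_b,e_i'\rangle|$. Hölder's inequality gives

$$
s_i^p\le\mathbb E_\omega[|w|^p\gamma_i]\,(\mathbb E_\omega\gamma_i)^{p-1}.
$$

Now sum over $i$, using $\mathbb E_\omega\gamma_i\le\sqrt{\Lambda_a\Lambda_b}$ and $\sum_i\gamma_i\le\|A_a\|\|A_b\|=O(1)$.

**Step 4: iteration.** Let $z'_1,z'_2,\dots$ be fresh samples from $Q$. For $l+a+b+c=j$, define

$$
N_l(a,b,c)^p=\mathbb E\Big\|\mathbb E_\omega\Big[w_j\,Y_1\cdots Y_l\prod_{i\le c}\psi_\omega(z_i')\,A_aA_b^\top\Big]\Big\|_{S_p}^p .
$$

Condition on everything except the samples in $I_l$. The matrix is then a sum of at most $n$ i.i.d. centered matrices of the form $X(z)=\mathbb E_\omega[w\,\psi_\omega(z)A_aA_b^\top]$.

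Direct multiplication gives $\mathbb E_zXX^\top=BB^\top$ with $B=\mathbb E_\omega[wA_aA_{b+1}^\top]$. Similarly, $\mathbb E_zX^\top X=B'^\top B'$ with $B'=\mathbb E_\omega[wA_{a+1}A_b^\top]$. So (8) yields

$$
N_l(a,b,c)\lesssim\sqrt n\,N_{l-1}(a,b+1,c)+\sqrt n\,N_{l-1}(a+1,b,c)+n^{1/p}N_{l-1}(a,b,c+1).
$$

Iterate down to $l=0$, and apply (11), (12) and $n\le d^{k/2}$:

$$
\mathbb E_{\mathbb Q}\|M\|_{\rm op}\le N_j(0,0,0)
\lesssim\max_{a+b+c=j}n^{\frac{a+b}2+\frac cp}\,d^{-\left(1+\frac{k(a+b)}4\right)\left(1-\frac1p\right)}
\le d^{-1+(1+kD)/p}.
$$

Taking $p$ to be a large constant bounds (9) as claimed. $\square$

*Proof of Theorem 4.4.* Choose $D\ge2/\delta$ and $q_0$ as in Theorem 4.2 with $C=4$. Let $\mathcal G$ be the event that $Z\ge1/2$ and $\|m\|\le1/2$. Set $\widetilde m=m/Z$ on $\mathcal G$ and $\widetilde m=0$ otherwise.

We first work under $\mathbb Q$. Orthogonality gives $\mathbb E(Z-1)^2=O(\alpha)$ and

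$$
\mathbb E\|m-\widehat m\|^2
=n\,\mathbb E\big[t(\widetilde\kappa(t)-\lambda_k^2t^k)\big]+\sum_{j=2}^D\binom nj\mathbb E\big[t\,\widetilde\kappa(t)^j\big].
$$

If $k$ is even, then $\widehat m=0$. Since odd moments of $t$ vanish, the right side is $O(\alpha/d)$.

If $k$ is odd, the right side is $O(\alpha/d+\alpha^2/\sqrt d)$. This is $o(n\mu_d)$, because $n\mu_d\asymp\alpha/\sqrt d$. We control $\|\widehat m\|^2$ by Markov's inequality when $n\mu_d\le d^{-1+\epsilon/2}$. Otherwise $n\to\infty$, and we use part 2 of Lemma 4.1.

In all cases, $\mathcal G$ and the claimed bound on $\|\widetilde m\|^2$ hold with $\mathbb Q$-probability $1-o(1)$. Both events can be checked efficiently, so by Assumption 3.2 they also have $\mathbb P$-probability $1-o(1)$.

Now consider $\Psi(\theta)=\mathbf 1_{\mathcal G}\,(\theta-\widetilde m)^\top S(\theta-\widetilde m)\ge0$. It is a sum of $O(d^2)$ monomials in $\theta$, whose coefficients are efficiently computable and bounded by $2$. Apply Theorem 4.2 to each monomial. The error is uniform, since a nonuniform algorithm can select the worst monomial for each $d$. We obtain

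$$
\mathbb E_{\mathbb P}\Psi(\theta^*)
=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G}\operatorname{tr}\big(S(\Sigma-mm^\top/Z)\big)\big]+O(d^{-2})
\le2\,\mathbb E_{\mathbb Q}\|Z\Sigma-mm^\top\|_{\rm op}+O(d^{-2}).
$$

Lemma 4.3 with $\epsilon/2$ and Markov's inequality complete the proof. $\square$

## Appendix D. The transport certificate

Talagrand's (1996) inequality states that any $x\sim\pi$ can be coupled with $g\sim\pi_{\rm ref}$ so that

$$
\mathbb E\|x-g\|^2\le2\,\mathrm{KL}(\pi\|\pi_{\rm ref}).
\tag{13}
$$

We search for a moment relaxation of this coupling. Related relaxations appear in robust estimation (Kothari et al., 2018) and in numerical optimal transport (Mula and Nouy, 2024).

*Proof of Lemma 5.1.* The Gaussian law is determined by its moments. Hence there is an integer $q\ge2$ with the following property. If the first $2q-1$ moments of a law $\nu$ are within $1/q$ of those of $G$, then $|\nu f-\mathbb Ef(G)|\le\epsilon/2$ for every $1$-Lipschitz $f:\mathbb R\to[-1,1]$. Set $N=d^{2q+3}$.

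**The program.** We seek linear functionals $\widetilde E_1,\dots,\widetilde E_N$ on polynomials in $g\in\mathbb R^d$ of degree at most $2q$. Each must satisfy $\widetilde E_i1=1$ and have a positive definite moment matrix. We also require

$$
\frac1N\sum_i\widetilde E_i\|x_i-g\|^2\le K,
\qquad
\Big\|\frac1N\sum_{i:\,a_i=a}\big(\widetilde E_ig^{\otimes j}-\mathbb E_{\pi_{\rm ref}}g^{\otimes j}\big)\Big\|_F\le\frac1d
\tag{14}
$$

for all $a\le T$ and $j\le2q$. The output is

$$
S=\frac1N\sum_i\widetilde E_i\big[(x_i-g)(x_i-g)^\top\big],
$$

or $S=0$ if no solution is found within the time bound. In both cases $S\succeq0$ and $\operatorname{tr}S\le K$.

**Feasibility.** Let $\pi_a$ be $\pi$ conditioned on $a(x)=a$, and let $p_a$ be the probability of that event. Then

$$
\sum_ap_a\,\mathrm{KL}(\pi_a\|\pi_{\rm ref})\le\mathrm{KL}(\pi\|\pi_{\rm ref})+\log T .
$$

Applying (13) to each $\pi_a$ couples $x_i$ with a vector $g_i\sim\pi_{\rm ref}$ that is independent of $a_i$. By Markov's and Chebyshev's inequalities, with the probability stated in the lemma, the point masses at the $g_i$ satisfy (14) with both right sides halved.

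On that event, mix each point mass with a $d^{-O(1)}$ fraction of $\pi_{\rm ref}$. The resulting moment matrices have least eigenvalue at least $d^{-O(1)}$. So the feasible set is convex and contains a ball of radius $d^{-O(1)}$. It lies in a ball of radius $d^{O(1)}$, because (14) bounds the diagonals of the moment matrices. The ellipsoid method therefore finds a feasible point in polynomial time.

**Projection to one direction.** Fix any feasible point and any unit vector $w$. The numbers $\widetilde E_i\langle w,g\rangle^j$, for $j\le2q$, form a positive definite Hankel matrix. By Gaussian quadrature, some probability measure $\nu_i$ on $\mathbb R$ has these moments up to order $2q-1$. In particular,

$$
\frac1N\sum_i\int(\langle w,x_i\rangle-s)^2\,\nu_i(ds)=w^\top Sw .
$$

Replacing each $f_{a_i}(\langle w,x_i\rangle)$ by $\nu_if_{a_i}$ thus changes the average by at most $\sqrt{w^\top Sw}$.

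It remains to compare $\nu_if_{a_i}$ with $\mathbb E_Gf_{a_i}(G)$. Labels $a$ carried by fewer than $\epsilon N/(4T)$ samples contribute at most $\epsilon/2$ in total. For any other label, (14) shows that the average of the corresponding $\nu_i$ has moments within $4T/(\epsilon d)\le1/q$ of those of $G$. By the choice of $q$, these labels also contribute at most $\epsilon/2$. $\square$

## Appendix E. Proof of the value formula

Write $B=\sup|\sigma^*|$.

*Proof of Theorem 5.2(a).* If $\rho=0$, use $\widehat r=0$. Otherwise $k$ is odd, $n\mu_d\to0$, and $nd\mu_d\gtrsim\beta d\to\infty$.

Fix $s$. The tilted policy of (2) is $\mathcal N(s\widehat m/(n\mu_d),I_d)$. By Lemma 4.1, $\langle\theta^*,\widehat m\rangle/(n\mu_d)\to1$ in $L^2$, so the expected reward tends to $\bar\sigma(s)$. The expected penalty is

$$
\frac{\beta s^2\,\mathbb E\|\widehat m\|^2}{2(n\mu_d)^2}\to\frac{s^2}{2\rho}.
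$$

Choose $s$ to attain $V(\rho)$. If the supremum is not attained, let $s$ move slowly along a maximizing sequence. $\square$

*Proof of Theorem 5.2(b) for $k\ge2$.* Since $V(\rho)\ge-B$, we may restrict to dimensions where $\mathcal J_\beta\ge-B$. Then

$$
\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi_{\rm ref})\le2B/\beta\le2Bd^{1-\delta}.
\tag{15}
$$

Fix $\epsilon>0$. Assign each $s\in\mathbb R$ to a cell by rounding the values $\sigma^*(s+v)$, where $v$ ranges over a fixed finite grid. There is a constant number $T$ of cells. For each cell $a$, define

$$
f_a(v)=\sup_{s\in\text{cell }a}\sigma^*(s+v).
$$

These functions obey the same bound and Lipschitz constant as $\sigma^*$. If the grid is wide and fine enough, and the rounding is fine enough, then

$$
\mathbb Ef_a(G)\le\bar\sigma(s)+\epsilon\qquad\text{for every $s$ in cell $a$}.
\tag{16}
$$

Run the learner $N$ times on the same data to obtain $x_1,\dots,x_N$. Let $a_i$ be the cell of $\langle\widetilde m,x_i\rangle$. Compute $S$ from Lemma 5.1 with $K=d^{1-\delta/2}$; we may assume $\delta\le1$. By (15), the conclusion of that lemma holds with probability $1-o(1)$.

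This whole procedure is efficient, so Theorem 4.4 applies to $S/K$. With $w=\theta^*-\widetilde m$, it gives $w^\top Sw\to0$ and $\|w\|\to1$ in probability.

Apply Lemma 5.1 to the direction $w/\|w\|$ and to a constant multiple of the functions $f_a(\|w\|\,\cdot)$. Together with (16), this shows that with probability $1-o(1)$,

$$
\frac1N\sum_ir^*(x_i)\le\frac1N\sum_if_{a_i}(\langle w,x_i\rangle)
\le\frac1N\sum_i\bar\sigma(\langle\widetilde m,x_i\rangle)+O(\epsilon)+o(1).
$$

All terms are bounded. Taking expectations and then letting $\epsilon\downarrow0$ gives

$$
\mathbb E\,r^*(X)\le\mathbb E\,\bar\sigma(\langle\widetilde m,X\rangle)+o(1).
$$

Given $\mathcal D$, use (13) to write $X=g+\Delta$. We have $\mathbb E|\langle\widetilde m,g\rangle|\le\mathbb E\|\widetilde m\|\to0$. Hence

$$
\mathcal J_\beta\le\mathbb E\Big[\bar\sigma(\langle\widetilde m,\Delta\rangle)-\frac\beta2\|\Delta\|^2\Big]+o(1)
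\le\mathbb E\,V\big(\|\widetilde m\|^2/\beta\big)+o(1).
$$

For any $\epsilon<\delta$, Theorem 4.4 gives $\|\widetilde m\|^2/\beta\le(1+\epsilon)n\mu_d/\beta+o(1)$ with probability $1-o(1)$. Since $V$ is bounded, monotone and continuous, $\limsup\mathcal J_\beta\le V(\rho)$. $\square$

*Proof of Theorem 5.2(c).* We use the recovery theorem of Damian et al. (2024) in the following form. For a fixed channel with generative exponent $k$ and at least $\frac12d^{(k\vee2)/2+\delta}$ samples, their efficient partial-trace algorithm returns a unit vector $\widehat\theta$ with $|\langle\widehat\theta,\theta^*\rangle|\to1$ in probability. Run it on half of the data.

Fix $\beta_0>0$ and put $\beta'=\beta\vee\beta_0$. The two policies proportional to $e^{\sigma^*(\pm\langle\widehat\theta,x\rangle)/\beta'}\pi_{\rm ref}(dx)$ have equal divergences and bounded density ratios. They can therefore be sampled by rejection, and their rewards can be estimated to $o(1)$ by importance weighting on the other half of the data.

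The policy with the larger estimate has value at least $\mathcal J^*_{\beta'}-o(1)$. The function $\beta\mapsto\mathcal J^*_\beta$ is monotone with a finite limit at zero. Letting $\beta_0\downarrow0$ slowly proves the claim. $\square$

## Appendix F. Generative exponent one

When $k=1$, detection becomes possible before recovery, so we argue directly.

*Proof of Theorem 5.2(b) for $k=1$.* Here $\mu_d=\lambda_1^2/d$ and $n=o(d)$. As before we may assume (15). Use (13) to write $X=g+\Delta$ with $\mathbb E\|\Delta\|^2\le4B/\beta=o(d)$. We take $(g,\Delta)$ independent of $\theta^*$ given $\mathcal D$.

Let $\mathbf X\in\mathbb R^{n\times d}$ be the design matrix, let $\Pi$ be the projection onto its row space, and let $u=\mathbf X\theta^*$. We have $\mathbb E\|\Pi\theta^*\|^2=n/d$, and $\|\mathbf X\mathbf X^\top/d-I\|_{\rm op}\to0$ in probability.

Given $(\mathcal D,u,g,\Delta)$, the vector $(I-\Pi)\theta^*$ is uniform on a sphere of radius $1-o_{\mathbb P}(1)$ in dimension $d-n$. Also $\|(I-\Pi)X\|^2/d\to1$ in probability. So $\langle(I-\Pi)\theta^*,X\rangle$ is conditionally asymptotically standard normal. Since $\langle\Pi\theta^*,g\rangle\to0$ in probability,

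$$
\mathcal J_\beta\le\mathbb E\Big[\bar\sigma(\langle\Pi\theta^*,\Delta\rangle)-\frac\beta2\|\Delta\|^2\Big]+o(1).
\tag{17}
$$

This settles $\rho=\infty$. It also settles $\rho=0$, because then $\mathbb E|\langle\Pi\theta^*,\Delta\rangle|\lesssim\sqrt{n/(\beta d)}\to0$.

Let $0<\rho<\infty$, so that $n\asymp\beta d\to\infty$. Put $b=(\mathbf X\mathbf X^\top)^{-1}\mathbf X\Delta$. Then

$$
\langle\Pi\theta^*,\Delta\rangle=\langle u,b\rangle,\qquad
\|b\|^2\le(1+o_{\mathbb P}(1))\|\Delta\|^2/d=O_{\mathbb P}(1/n).
$$

Write $u=\mathbf c+\bar u$ with $\mathbf c=(c_1(y_i))_{i\le n}$, and let $\Gamma=\mathbb E[\bar u\bar u^\top\mid\mathcal D]$. We claim that $\mathbb E\Gamma_{12}^2\to0$.

Condition on $\mathbf X$ and $(u_i,y_i)_{i\ge3}$. The component of $\theta^*$ in the span of $x_3,\dots,x_n$ is then known, and it contributes $o_{\mathbb P}(1)$ to $(u_1,u_2)$. The other component is uniform on a sphere. The projections of $x_1,x_2$ off that span have Gram matrix $d(I_2+o_{\mathbb P}(1))$. Hence the conditional law of $(u_1,u_2)$ tends to $\mathcal N(0,I_2)$ in total variation, in probability.

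If that law were exactly $\mathcal N(0,I_2)$, then $\mathbb E[\bar u_1\bar u_2f(\mathcal D)]$ would vanish for every $|f|\le1$. The moments of $\bar u_i$ are bounded, so this expectation is $o(1)$ uniformly in $f$. Taking $f=\operatorname{sign}\Gamma_{12}$ gives $\mathbb E|\Gamma_{12}|\to0$. Since $\Gamma_{12}$ is bounded in $L^4$, the claim follows.

By exchangeability, $\mathbb E\|\Gamma\|_F^2=o(n^2)$. Therefore

$$
\mathbb E[\langle\bar u,b\rangle^2\mid\mathcal D,\Delta]\le\|\Gamma\|_F\|b\|^2=o_{\mathbb P}(1),
$$

and we may replace $\langle u,b\rangle$ by $\langle\mathbf c,b\rangle$ in (17). By the law of large numbers, $\|\mathbf c\|^2/n\to\lambda_1^2$, so

$$
\langle\mathbf c,b\rangle^2\le(\rho+o_{\mathbb P}(1))\,\beta\|\Delta\|^2 .
$$

The integrand in (17) is then at most $V(\rho+o_{\mathbb P}(1))$, and bounded convergence completes the proof. $\square$
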